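\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks,linkcolor=blue,anchorcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}{Assumption}

\def\d{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
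\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\fat}{\mathrm{fat}}

\title{Horizon-free Regret for Continuous Time Optimal Stopping with a Realizable Stopping Gap: A Last Exit Time Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we bound the regret of model-free reinforcement learning (RL) for continuous time optimal stopping with general function approximation. The state and the bounded reward form an unknown c\`adl\`ag process, and each of $K$ trajectories is observed only until the agent stops. We assume that a known countable class with uniform $L^1$-entropy $H$ contains a function which, with probability at least $1-\ve$, stays within $\ve$ of the optimal stopping gap at all times. We construct an algorithm whose regret is at most $K\ve+\sqrt{K(1+H(\ve/8))}$, up to a universal constant and logarithms of $K$ and $1/\ve$. The bound does not otherwise involve the horizon, the dimension, the number of exercise dates or any modulus of continuity. Consequently, a countable class containing the value function permits uniformly sublinear regret if and only if its fat-shattering dimension is finite at every scale. Pseudo-dimension $p$ gives regret $\sqrt{pK}$ up to logarithms, which is optimal in the worst case. The corresponding statement is false for a class that merely induces an optimal hitting rule. The proof rests on a verification theorem that tests a critic only at times located in hindsight by the last exits of the reward. The algorithm uses ordinary stopping times, but it is not computationally efficient.
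\end{abstract}

\section{Introduction}

In an optimal stopping problem, an agent watches a reward process and must decide when to accept its current value. For a known model, the solution is described by the Snell envelope: the agent should stop when the \emph{stopping gap}, the excess of the envelope over the reward, is close to zero (see, e.g., El Karoui \cite{ElKaroui81} and Peskir and Shiryaev \cite{PeskirShiryaev06}). For an unknown model, a reinforcement learning (RL) agent has only the trajectories that it has experienced and a class of functions, such as neural networks, that is believed to describe the gap. The basic statistical question is how much experience is then needed, and whether the answer is determined by the class alone.

Much of the continuous time literature concerns the convergence of policy iteration. Dong \cite{Dong24}, Dai et al. \cite{Dai26} and Dianetti et al. \cite{Dianetti26} randomized the stopping decision and regularized it by an entropy. Our starting point is the work of Bo et al. \cite{BoHuangWang26}, who controlled a stopping intensity capped at $M$, learned the gap of each policy under a weighted $L^2$-loss, and turned the final intensity into a Brownian stopping time. On the horizon $T$, their error bound is a truncation error of order $M^{-1/2}$ plus $e^{MT}$ times a residual, and the number of trajectories is not quantified. Wang and Zhou \cite{WangZhou26} subsequently determined how fast the cap may grow when policies are evaluated exactly. Finite-sample results are mostly stated in discrete time. Egloff \cite{Egloff05}, Belomestny \cite{Belomestny11} and Zanger \cite{Zanger13} fixed the number of exercise dates. Closest to our question, Goel et al. \cite{Goel17} showed that $O(\ve^{-2}p\log N_T)$ complete trajectories suffice to compete with a class of stopping regions of VC dimension $p$ on $N_T$ dates. Regret bounds are available for scalar diffusions (Christensen et al. \cite{Christensen23}) and for independent rewards (\cite{Gatmiry24,Wang26}). For finite Markov decision processes, Li et al. \cite{LiWangYang21} removed even the logarithm of the horizon from the sample complexity.

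In continuous time, the factor $\log N_T$ is infinite. One can still discretize if a modulus of continuity of the reward is known, but the resulting bound depends on that modulus and on $T$. The difficulty is that regression controls an error averaged over time, whereas a hitting time reacts to an error at a single instant. Indeed, there is a class of pseudo-dimension one whose hitting times no algorithm can compete with (Proposition \ref{prop:negative}). We show that this obstruction disappears when the class describes the stopping gap itself. The reason is the supermartingale property of the Snell envelope. A missed opportunity to stop has a fair chance of being the last one at its reward level, and so it can be found in hindsight from the reward path alone.

We make three contributions. First, we prove a verification theorem (Theorem \ref{thm:verification}). To each reward path and starting time we attach $O(\ve^{-2})$ \emph{probes}, defined through the last exits of the reward from a grid of levels. Suppose that, for each starting time used, we have a critic that is accurate on the probes with probability $1-\nu$. Then one of finitely many explicit stopping times, each built from $O(\log^3(2/\ve))$ critics, loses at most $C(\ve+\nu)\log^4(2/\ve)$. The critics may be arbitrarily wrong elsewhere.

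Second, we obtain the regret bound (Theorem \ref{thm:regret}). Let the reward take values in $[0,1]$, and let a countable class with uniform $L^1$-entropy $H$ contain a function that is uniformly $\ve$-close to the gap with probability at least $1-\ve$. Over $K$ episodes, each observed only up to the agent's stopping time, our algorithm satisfies
\begin{align}\label{eq:intro}
\Reg_K\leq C\left\{K\ve\log^4\frac{2}{\ve}+\sqrt{K\left(1+H(\ve/8)\right)}\,\log^5\frac{2K}{\ve}\right\}
\end{align}
with a universal constant $C$. The process need not be Markov or a semimartingale, and the gaps of suboptimal policies need not be representable. To our knowledge, no bound for general classes that is free of both the horizon and the time regularity was known before, even with completely observed trajectories.

Third, we characterize learnability (Theorem \ref{thm:characterization}). A countable class containing the value function permits uniformly sublinear regret exactly when its fat-shattering dimension is finite at every scale. This is also the condition that governs distribution-free regression (\cite{Alon97,BLW96}). For convex classes with polynomial fat-shattering dimension and values in $[1/4,3/4]$, the bound \eqref{eq:intro} is matched, up to logarithms, by problems with a single decision. We also apply \eqref{eq:intro} to the diffusion model of \cite{BoHuangWang26}.

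Several tools are borrowed. The link between last exit times and Doob's maximal inequality is classical (Profeta et al. \cite{PRY10}). Learning from constraints on infinite sets of points is the subject of adversarially robust learning (Montasser et al. \cite{MHS19}). Our Lemma \ref{lem:compression} is a real-valued version of the bagging method of Montasser \cite{Montasser26} and Hanneke and Shaeiri \cite{HannekeShaeiri26}, combined with compression arguments from \cite{LW86,MoranYehudayoff16,HKS19}. We enumerate unobserved labels in the spirit of Hopkins et al. \cite{Hopkins22}, and we select among the resulting rules by the implicit exploration method of Koc\'ak et al. \cite{Kocak14}. The new ingredients are the probes and the verification theorem.

Section \ref{sec:problem} describes the learning problem. Section \ref{sec:probes} introduces the probes and studies a single hitting time, and Section \ref{sec:verification} states the verification theorem. The algorithm and its regret bound are given in Section \ref{sec:learning}. Section \ref{sec:optimality} contains the characterization, the application to diffusions and two counterexamples. All proofs are collected in Section \ref{sec:proofs}.

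\medskip
{\bf Notations.}\quad The following conventions are used below.
\begin{center}
\begin{tabular}{l l}
$C,\ c$ & Universal positive constants, which may change from line to line\\
$\inf\{t\geq\rho;\ \cdots\}$ & Infimum over $t\in[\rho,T]$, with $\inf\varnothing=+\infty$\\
$\E[Y;B]$ & The expectation $\E[Y\one_B]$\\
$|A|$ & Cardinality of a finite set $A$\\
median & The lower median of a finite list of real numbers
\end{tabular}
\end{center}

\section{Problem Formulation}\label{sec:problem}

In this section, we specify the unknown environment, what the agent observes, and what it knows in advance.

Fix $T>0$ and a Polish space $E$. An \emph{environment} is a filtered probability space $(\Omega,\F,\Fb,\Pb)$ satisfying the usual conditions, together with an adapted c\`adl\`ag process $(X,\Phi)=(X_t,\Phi_t)_{t\in[0,T]}$ with values in $E\times[0,1]$. Here, $X$ is the state and $\Phi_t$ is the total reward for stopping at time $t$. We write $Z_t:=(t,X_t,\Phi_t)\in\Zc:=[0,T]\times E\times[0,1]$. With $\Tc$ the set of $[0,T]$-valued $\Fb$-stopping times, put
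\begin{align*}
J(\tau):=\E[\Phi_\tau],\qquad V:=\sup_{\tau\in\Tc}J(\tau).
\end{align*}
The Snell envelope $U$ is the smallest c\`adl\`ag supermartingale dominating $\Phi$. It takes values in $[0,1]$ and satisfies $U_T=\Phi_T$ and $\E[U_\rho]=\sup_{\tau\geq\rho}J(\tau)$ for every $\rho\in\Tc$ (see \cite{ElKaroui81} or \cite[Appendix I]{DM82}). The \emph{stopping gap} is
\begin{align*}
G_t:=U_t-\Phi_t\geq0,\quad t\in[0,T].
\end{align*}
Our sign is opposite to the one in \cite{BoHuangWang26}.

A \emph{stopping rule} is a $[0,T]$-valued stopping time on the space of c\`adl\`ag paths in $E\times[0,1]$, relative to the right-continuous, universally augmented canonical filtration. Evaluated along $(X,\Phi)$, it is an element of $\Tc$. The agent faces $K$ independent copies of the environment, called episodes. Before episode $i$, it chooses a stopping rule $\tau_i$, possibly at random, from its earlier observations. It then observes the new path of $(X,\Phi)$ up to $\tau_i$, that is, the $\sigma$-field of that filtration at $\tau_i$. It cannot restart the process from an intermediate state. The regret is
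\begin{align*}
\Reg_K:=\sum_{i=1}^K\E\left[V-J(\tau_i)\right].
\end{align*}

The agent knows a class $\Hc$ of Borel functions $h:\Zc\to[0,1]$. Its uniform entropy is
\begin{align*}
H(r):=\sup_Q\log\mathsf{N}\left(r,\Hc,L^1(Q)\right),\quad r>0,
\end{align*}
where $Q$ ranges over finitely supported probability measures on $\Zc$, and $\mathsf{N}$ is the least number of closed balls of radius $r$ that cover $\Hc$. We fix an accuracy $\ve\in(0,1/2]$. The regret bound uses the following assumption.

\begin{ass}\label{ass1}
\begin{itemize}
\item[{\rm (A1)}] The class $\Hc$ is countable and $H(\ve/8)<\infty$.
\item[{\rm (A2)}] There is $h^*\in\Hc$ such that $\Pb\left(\sup_{t\in[0,T]}|h^*(Z_t)-G_t|>\ve\right)\leq\ve$.
\end{itemize}
\end{ass}

\begin{remark}
Countability serves only to make our selections measurable. A class that is separable in the uniform norm can be replaced by a countable dense subset, at the cost of doubling $\ve$. A problem with finitely many observation and exercise dates is an environment with piecewise constant paths and filtration. Our results therefore also hold in discrete time, uniformly in the number of dates.
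\end{remark}

\section{Probing the Stopping Gap in Hindsight}\label{sec:probes}

We first identify the times at which an estimate of the gap has to be accurate. This section and the next hold in every environment and do not use Assumption \ref{ass1}.

Let $\Lambda:=\{j\ve;\ j=0,1,\ldots,\lfloor1/\ve\rfloor+1\}$ and $I_u:=\{t\in[0,T];\ \Phi_t\geq u\}$ for $u\in\Lambda$. Given a starting time $\rho\in\Tc$, the \emph{probes} of a path are the following families of subsets of $[0,T]$:
\begin{itemize}
\item the \emph{start probe}, whose only member is $\{\rho\}$;
\item for $u\in\Lambda$, the \emph{exit probe} $\{I_u\cap[t,T];\ t\in I_u\}$;
\item for $a,u\in\Lambda$, the \emph{cell probe}, whose only member is
\begin{align*}
C_{a,u}:=\left\{t\in[\rho,T];\ \Phi_t<a\text{ and }\Phi_{t'}\geq u\text{ for some }t'>t\right\}.
\end{align*}
\end{itemize}
A probe is discarded if the set $I_u$ or $C_{a,u}$ defining it is empty. Each remaining probe $\Pc$ is a chain of nonempty sets under inclusion. For a bounded function $y$ on $[0,T]$, let
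\begin{align*}
\overline{\Pc}y:=\inf_{A\in\Pc}\sup_{t\in A}y_t,\qquad \underline{\Pc}y:=\sup_{A\in\Pc}\inf_{t\in A}y_t.
\end{align*}
Thus an exit probe reads $y$ at the last exit time $\sup I_u$ if this time belongs to $I_u$, and just before it otherwise. The probes look into the future, but they are determined by $\rho$ and the reward path.

A bounded progressively measurable process $y$ is called a \emph{$\nu$-critic for $\rho$} if, with probability at least $1-\nu$,
\begin{align}\label{eq:critic}
\overline{\Pc}y\leq\overline{\Pc}G+3\ve\quad\text{and}\quad\underline{\Pc}y\geq\underline{\Pc}G-3\ve\quad\text{for every probe }\Pc.
\end{align}
The next lemma says that a critic cannot remain large while a good reward is being lost.

\begin{lemma}[Last Exit Inequality]\label{lem:lastexit}
Let $y$ be a bounded progressively measurable process that satisfies \eqref{eq:critic} for all exit probes with probability at least $1-\nu$. Let $\tau\in\Tc$ and $B\in\F_\tau$, and let $\sigma$ be an $\F_\tau$-measurable random time with $0\leq\sigma\leq\tau$. Suppose that, on $B$,
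\begin{align}\label{eq:staylarge}
y_t\geq U_t-\Phi_\sigma+5\ve,\quad\forall t\in[\sigma,\tau).
\end{align}
Then $\E[(\Phi_\sigma-U_\tau-\ve)^+;B]\leq\nu$.
\end{lemma}

For $\rho\in\Tc$ and $\kappa,\theta>0$, define the stopping times
\begin{align*}
D(\rho,\kappa):=\inf\{t\geq\rho;\ G_t\leq\kappa\},\qquad \mathsf{A}(\rho,y,\theta):=\inf\{t\geq\rho;\ y_t\leq\theta\}\wedge T.
\end{align*}
Since $G$ is right-continuous and $G_T=0$, we have $D(\rho,\kappa)\leq T$ and $G_{D(\rho,\kappa)}\leq\kappa$. We call $\mathsf{A}(\rho,y,\theta)$ an \emph{alarm}.

\begin{prop}[Estimates for One Alarm]\label{prop:alarm}
Let $y$ be a $\nu$-critic for $\rho\in\Tc$, and let $\theta\geq7\ve$. Set $\tau:=\mathsf{A}(\rho,y,\theta)$, $D:=D(\rho,\theta+4\ve)$ and $\underline{U}:=\inf_{t\in[D\wedge\tau,\tau]}U_t$. Then
\begin{align}
\E[U_\rho-U_\tau]&\leq2\ve+\nu,\label{eq:notlate}\\
\E\left[(\underline{U}-\Phi_\tau-\theta-7\ve)^+\right]&\leq\nu.\label{eq:notearly}
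\end{align}
\end{prop}

By \eqref{eq:notlate}, waiting for an alarm costs little. By \eqref{eq:notearly}, stopping at the alarm also costs little, unless $U$ has risen since time $D$. This exception cannot be ignored. The gap may dip to about $\theta$ without setting off the alarm, and $U$ may then rise. A cell that contains the dip no longer prevents a false alarm. The next section removes this difficulty.

\section{Verification by Restarted Alarms}\label{sec:verification}

After a false alarm, we restart with a new critic whose cells begin at that alarm, and we either keep the threshold or raise it slightly. Different sequences of such choices can be misled only on disjoint time intervals, and each interval costs the Snell envelope an upcrossing. Since there are exponentially many sequences, a logarithmic number of restarts will suffice.

Define the parameters
\begin{gather*}
R:=1+\lceil2\log_2(1/\ve)\rceil,\qquad\alpha:=\frac{1}{20R+21},\qquad\delta_k:=\ve\left(1+\frac{\alpha}{2}\right)^k,\\
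\Theta_k:=(30R+39)\delta_k,\qquad k_*:=\min\{k\geq0;\ \delta_k\geq1\},\qquad N:=k_*R.
\end{gather*}
Note that $R\leq C\log(2/\ve)$, $k_*\leq CR^2$ and $N\leq CR^3$. We use $N$ stages, divided into $k_*$ blocks. For $0\leq k<k_*$ and $1\leq r\leq R$, the stage $s=kR+r$ belongs to block $k(s):=k$. A word $w\in\{0,1\}^N$ assigns to this stage the threshold
\begin{align}\label{eq:threshold}
\theta_s:=10\delta_k\left(1+w_{kR+1}+\cdots+w_{kR+r}\right).
\end{align}
Given bounded progressively measurable processes $y^1,\ldots,y^N$, put
\begin{align}\label{eq:alarms}
\rho_0:=0,\qquad\rho_s:=\mathsf{A}(\rho_{s-1},y^s,\theta_s),\quad s=1,\ldots,N.
\end{align}
The \emph{alarm rule} stops at the first alarm that the next critic confirms:
\begin{align}\label{eq:rule}
\tau:=\rho_S,\qquad S:=\min\left(\left\{1\leq s<N;\ y^{s+1}_{\rho_s}\leq\Theta_{k(s)}+3\ve\right\}\cup\{N\}\right).
\end{align}
Since $\{S=s\}\in\F_{\rho_s}$, we have $\tau\in\Tc$.

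We allow $y^s$ to depend on the prefix $(w_1,\ldots,w_{s-1})$. This prefix then also determines $\rho_{s-1}$. Such a family of processes is a \emph{$\nu$-critic tree} if $y^s$ is a $\nu$-critic for $\rho_{s-1}$ for every $s$ and every prefix. We write $\tau^w$ for the alarm rule along the word $w$.

\begin{lemma}[Progress in One Block]\label{lem:block}
Consider a $\nu$-critic tree and a block $k<k_*$, and fix the bits of the earlier blocks. The bits of block $k$ can be chosen so that the event $F_k:=\{G_{\rho_s}>\Theta_k\text{ for all stages }s\text{ of block }k\}$ satisfies
\begin{align*}
\Pb(B\cap F_k)\leq(1-\alpha)\Pb(B)+\frac{(R+1)\nu+\ve}{\delta_k},\quad\forall B\in\F_{\rho_{kR}}.
\end{align*}
\end{lemma}

Applying this lemma to successive blocks gives our first main result.

\begin{theorem}[Verification in Hindsight]\label{thm:verification}
In every environment and for every $\nu$-critic tree, there is a word $w\in\{0,1\}^N$ such that
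\begin{align*}
V-J(\tau^w)\leq C(\ve+\nu)\log^4\frac{2}{\ve}.
\end{align*}
\end{theorem}

\begin{remark}
The linear dependence on $\nu$ is essential below. We shall reach $\nu$ of order $\ve+1/n$ with $n$ complete trajectories, up to entropy and logarithmic factors. About $\sqrt{K}$ complete trajectories are then enough, and the agent can afford to lose its whole reward on each of them.
\end{remark}

\section{Learning Near-Optimal Stopping Rules}\label{sec:learning}

In this section, we construct a finite list of stopping rules that contains a good alarm rule, and then select from this list online. The gap is never observed, even on the probes. We show, however, that a short description of a few probe values determines a critic, so that all such descriptions can be tried. Set
\begin{align*}
\bar H:=1+H(\ve/8),\qquad m:=\lceil512\bar H\rceil,\qquad\Gamma:=K(3/\ve)^4,
\end{align*}
and let $\ell$ be the smallest odd integer greater than $8\log\Gamma$.

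A \emph{constraint} is a pair $(\mathcal{A},I)$, where $\mathcal{A}$ is a nonempty chain of nonempty subsets of $\Zc$ and $I$ is a compact interval. A function $h$ \emph{meets} it if $h(A)\subset I$ for some $A\in\mathcal{A}$, and \emph{nearly meets} it if $h(A)\subset I+[-\ve,\ve]$ for some $A\in\mathcal{A}$. Fix an enumeration of $\Hc$. The \emph{fit} of a finite set of constraints is the first member of $\Hc$ that meets all of them, or the first member of $\Hc$ if none does. The \emph{bagged fit} of constraints $c_1,\ldots,c_m$ is the pointwise median of the $2^m$ fits of the sets $\{c_i;\ i\in\mathcal{I}\}$ with $\mathcal{I}\subset\{1,\ldots,m\}$. Finally, a sequence of $\ell m$ constraints is \emph{decoded} by cutting it into $\ell$ consecutive groups of size $m$ and taking the pointwise median of their bagged fits.

\begin{lemma}[Compression of Constraints]\label{lem:compression}
Let {\rm (A1)} hold. Consider a nonempty collection of at most $\Gamma$ constraints, all met by one member of $\Hc$. Then some sequence of $\ell m$ of them, with repetitions allowed, decodes to a function that nearly meets the whole collection.
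\end{lemma}

Consider a stopping rule $\rho$ and a batch of $n\leq K$ complete paths. A \emph{symbol} consists of the index of a path, the name of a probe, and an interval $I$ with endpoints in $\Lambda\cup\{-\ve\}$. If $\Pc$ is the named probe of that path for the starting time $\rho$, the symbol stands for the constraint $(\{Z(A);\ A\in\Pc\},I)$, where $Z(A):=\{Z_t;\ t\in A\}$. If the probe was discarded, it stands for $(\{\Zc\},[0,1])$. There are at most $n(|\Lambda|+1)^4\leq\Gamma$ symbols. A \emph{code} is a sequence of $\ell m$ symbols. Given $\rho$ and the batch, each code is decoded to a Borel function on $\Zc$.

\begin{prop}[A Short List Containing a Critic]\label{prop:list}
Let Assumption \ref{ass1} hold. Fix a stopping rule $\rho$, an integer $n$ with $\ell m<n\leq K$, and $\gamma>0$. With probability at least $1-\Gamma^{\ell m}e^{-\gamma(n-\ell m)}$ over a batch of $n$ independent paths, some code decodes to a function $h$ such that $h(Z)$ is an $(\ve+\gamma)$-critic for $\rho$.
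\end{prop}

It remains to select from a finite list $\Pi$ of stopping rules. Fix $\eta>0$, and let $p_1$ be uniform on $\Pi$. In the $i$-th episode of this phase, draw $\tau_i$ from $p_i$, run it, and compute, for $\tau\in\Pi$,
\begin{align}\label{eq:weights}
o_i(\tau):=\sum_{\tau'\in\Pi}p_i(\tau')\one_{\{\tau'\geq\tau\}},\quad\widehat{L}_i(\tau):=\frac{(1-\Phi_\tau)\one_{\{\tau\leq\tau_i\}}}{o_i(\tau)+\eta},\quad p_{i+1}(\tau)\propto p_i(\tau)e^{-\eta\widehat{L}_i(\tau)}.
\end{align}
All rules are evaluated on the current path. The event $\{\tau\leq\tau_i\}$ is known at time $\tau_i$, and on this event so are $\Phi_\tau$ and $o_i(\tau)$. Hence the update uses only observed data.

\begin{lemma}[Selection from Stopped Paths]\label{lem:selection}
For any $K'\geq1$, the scheme \eqref{eq:weights} satisfies
\begin{align*}
\sum_{i=1}^{K'}\E\left[\max_{\tau\in\Pi}J(\tau)-J(\tau_i)\right]\leq\frac{\log|\Pi|}{\eta}+\frac32\eta K'\log\left(1+\frac1\eta\right).
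\end{align*}
\end{lemma}

Algorithm \ref{alg} puts these pieces together.

\begin{algorithm}[ht]
\caption{Learning to Stop from Last Exit Times}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The class $\Hc$, the accuracy $\ve$ and the number of episodes $K$.
\STATE Set $n=\ell m+\lceil\sqrt{K\bar H}\log^2(2K/\ve)\rceil$ and $\eta=\sqrt{\bar H/K}$.
\STATE Stop at $T$ in the first $(Nn)\wedge K$ episodes. If episodes remain, divide the observed paths into $N$ batches of size $n$ and continue.
\FOR{each word $w\in\{0,1\}^N$ and each sequence of $N$ codes}
\STATE For $s=1,\ldots,N$ in turn, decode the $s$-th code on the $s$-th batch with starting rule $\rho_{s-1}$, call the result $h_s$, and define $\rho_s$ by \eqref{eq:threshold}--\eqref{eq:alarms} with $y^s=h_s(Z)$.
\STATE Add the stopping rule \eqref{eq:rule} to the list $\Pi$.
\ENDFOR
\STATE Run the scheme \eqref{eq:weights} on $\Pi$ in the remaining episodes.
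\end{algorithmic}
\end{algorithm}

We can now state the central result of the paper.

\begin{theorem}[Horizon-free Regret]\label{thm:regret}
There is a universal constant $C$ such that, for all $K\geq1$ and $\ve\in(0,1/2]$, and for every class and environment satisfying Assumption \ref{ass1}, Algorithm \ref{alg} has
\begin{align*}
\Reg_K\leq C\left\{K\ve\log^4\frac{2}{\ve}+\sqrt{K\left(1+H(\ve/8)\right)}\,\log^5\frac{2K}{\ve}\right\}.
\end{align*}
\end{theorem}

\begin{remark}\label{rem:batch}
To output one stopping rule, let $\widehat\tau$ be the rule used in a uniformly chosen episode. Then $\E[V-J(\widehat\tau)]=\Reg_K/K$, and running $\widehat\tau$ requires no further randomization. Theorem \ref{thm:regret} concerns the amount of data only. The list $\Pi$ has size $\exp(O(\bar H\log^5(2K/\ve)))$, and the fits require a search in $\Hc$. Whether an efficient algorithm attains the same bound is left open.
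\end{remark}

\section{Optimality and Examples}\label{sec:optimality}

In this section, we show that the entropy condition and the rate in Theorem \ref{thm:regret} are essentially necessary, and we apply the theorem to diffusions.

\subsection{Characterization of learnable classes}

Let $\Qc$ be a nonempty countable class of Borel functions $q:E\to[0,1]$, where time may be a coordinate of the state. An environment is \emph{$\Qc$-realizable} if, for some $q\in\Qc$, almost surely
\begin{align*}
U_t=\Phi_t\vee q(X_t),\quad\forall t\in[0,T).
\end{align*}
This holds when $q$ is the value function or, in discrete time, the continuation value. Let $\mathfrak{R}_K(\Qc)$ be the infimum, over all agents, of the supremum of $\Reg_K$ over all $\Qc$-realizable environments.

For $\gamma>0$, the fat-shattering dimension $\fat_\gamma(\Qc)$ is the supremum of the integers $d$ with the following property: there are $x_1,\ldots,x_d\in E$ and $r_1,\ldots,r_d\in\R$ such that, for each $\xi\in\{-1,1\}^d$, some $q_\xi\in\Qc$ satisfies
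\begin{align}\label{eq:shatter}
\xi_j\left(q_\xi(x_j)-r_j\right)\geq\gamma,\quad j=1,\ldots,d.
\end{align}
The pseudo-dimension of $\Qc$ is $\sup_{\gamma>0}\fat_\gamma(\Qc)$. Since our classes are countable, we call $\Qc$ \emph{convex} if it is closed under taking midpoints.

\begin{theorem}[Learnability and Minimax Regret]\label{thm:characterization}
For every class $\Qc$ as above, the following hold.
\begin{itemize}
\item[{\rm (i)}] $\mathfrak{R}_K(\Qc)/K\to0$ as $K\to\infty$ if and only if $\fat_\gamma(\Qc)<\infty$ for every $\gamma>0$.
\item[{\rm (ii)}] If $\Qc$ has pseudo-dimension at most $p$, where $p\geq1$, then $\mathfrak{R}_K(\Qc)\leq C\sqrt{pK}\log^6(2K)$.
\item[{\rm (iii)}] Let $\Qc$ be convex with values in $[1/4,3/4]$. Then $\mathfrak{R}_K(\Qc)\geq\gamma K/8$ whenever $176\gamma^2K\leq\fat_\gamma(\Qc)$. If moreover $\fat_\gamma(\Qc)$ is of exact order $\gamma^{-\beta}$ as $\gamma\to0$ for some $\beta>0$, then $\mathfrak{R}_K(\Qc)$ is of order $K^{(\beta+1)/(\beta+2)}$ up to powers of $\log K$.
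\end{itemize}
\end{theorem}

The lower bounds use a single decision between stopping at once and waiting until $T$, and they hold even if complete paths are revealed. For the class of all rational-valued functions from $\{1,\ldots,p\}$ to $[1/4,3/4]$, part (iii) gives $\mathfrak{R}_K\geq c\sqrt{pK}$ for $K\geq p$. Thus part (ii) is optimal up to logarithms.

\subsection{Diffusions with unbounded rewards}

Consider the model of \cite{BoHuangWang26}. The state solves $\d X_t=b(t,X_t)\d t+\Sigma(t,X_t)\d W_t$ in $\R^d$, where $X_0$ is square-integrable and $b,\Sigma$ are Lipschitz with linear growth in $x$, uniformly in $t$. The filtration is generated by $X_0$ and the Brownian motion $W$. The reward is
\begin{align*}
\Psi_t:=\int_0^tf(s,X_s)\d s+g(t,X_t),
\end{align*}
where $f$ is continuous with quadratic growth and $g$ is Lipschitz. Hence $\Psi^*:=\sup_t|\Psi_t|$ is integrable. The gap is $(v-g)(t,X_t)$, with $v$ the optimal value function. The agent observes $(X,\Psi)$ until it stops, and knows none of $b,\Sigma,f,g$.

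\begin{corollary}[Near-Optimal Stopping of a Diffusion]\label{cor:diffusion}
Let $\Hc_0$ be a countable class of Borel functions on $[0,T]\times\R^d$ of pseudo-dimension at most $p$, where $p\geq1$. Suppose that known numbers $A>0$ and $\ve\in[1/K,1/2]$ satisfy $\E[(\Psi^*-A)^+]\leq A\ve^2/4$ and, for some $h\in\Hc_0$,
\begin{align*}
\Pb\left(\sup_{t\in[0,T]}\left|h(t,X_t)-(v-g)(t,X_t)\right|>A\ve\right)\leq\frac{\ve}{2}.
\end{align*}
Then $K$ episodes suffice to produce a stopping time $\widehat\tau$ of the Brownian filtration with
\begin{align*}
\sup_{\tau\in\Tc}\E[\Psi_\tau]-\E[\Psi_{\widehat\tau}]\leq CA\left(\ve+\sqrt{p/K}\right)\log^6(2K),
\end{align*}
where the last expectation also averages over the training.
\end{corollary}

The model enters this bound only through the reward scale $A$ and the accuracy $\ve$ attainable by $\Hc_0$. For ReLU networks with $n_w$ rational weights and $n_l$ layers, one has $p=O(n_wn_l\log n_w)$ by \cite{BHLM19}, with no bound on the size of the weights.

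\subsection{Two approaches that fail}

The first example below shows that knowledge of the gap cannot be replaced by knowledge of an optimal hitting rule. The second, adapted from \cite[Theorem 1]{MHS19}, shows that it is not enough to fit one member of the class and stop when it falls below a threshold.

\begin{prop}\label{prop:negative}
The following hold for every $K\geq1$, even if each path is revealed completely after its episode.
\begin{itemize}
\item[{\rm (i)}] There are a countable class $\Hc$ of pseudo-dimension one and a family of environments, in each of which $\mathsf{A}(0,h(Z),0)$ is optimal for some $h\in\Hc$, such that every agent has worst-case regret at least $K/4$.
\item[{\rm (ii)}] There are a countable class $\Hc$ of pseudo-dimension one and a family of environments, in each of which $G=h(Z)$ for some $h\in\Hc$, such that every agent restricted to the rules $\mathsf{A}(0,h(Z),\theta)$ with $h\in\Hc$ and $\theta\in\R$ has worst-case regret at least $K/2$.
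\end{itemize}
\end{prop}

One intermediate case remains open. We do not know whether it suffices that the entire contact set $\{G=0\}$ belongs to a known class of finite VC dimension.

\section{Proofs of Results}\label{sec:proofs}

We begin with measurability and two standard facts. Events defined by suprema or infima over probes are obtained by countable operations from projections of jointly measurable sets. They are therefore measurable in each environment, and universally measurable on the path space. Since $\Hc$ is countable, the decoded functions and the rules built from them range over countable families.

The first fact is that, for $\rho\in\Tc$ and $\kappa>0$,
\begin{align}\label{eq:martingale}
\E[U_\tau|\F_\rho]=U_\rho\quad\text{for all }\tau\in\Tc\text{ with }\rho\leq\tau\leq D(\rho,\kappa).
\end{align}
Indeed, write $D=D(\rho,\kappa)$ and choose $\tau_j\geq\rho$ with $J(\tau_j)\to\E[U_\rho]$. From $J(\tau_j)\leq\E[U_\rho]-\kappa\Pb(\tau_j<D)$, we get $\Pb(\tau_j<D)\to0$. Also, $J(\tau_j)\leq\E[U_{\tau_j\wedge D}]\leq\E[U_D]+\Pb(\tau_j<D)$. Hence $\E[U_D]=\E[U_\rho]$, and \eqref{eq:martingale} follows by optional sampling.

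The second fact is that, for $\tau\in\Tc$ and any $\F_\tau$-measurable $u$ with values in $\Lambda\cap[0,1]$,
\begin{align}\label{eq:doob}
\Pb\left(U_t<u\text{ for all }t\in[\tau,T]\,\middle|\,\F_\tau\right)\geq(u-U_\tau)^+.
\end{align}
This is trivial for $u=0$. For $0<u\leq1$, the maximal inequality for nonnegative supermartingales bounds the left side from below by $1-U_\tau/u$.

\begin{proof}[Proof of Lemma \ref{lem:lastexit}]
Let $u$ be the largest element of $\Lambda$ with $u\leq\Phi_\sigma$. It is $\F_\tau$-measurable and exceeds $\Phi_\sigma-\ve$. By \eqref{eq:doob}, the event $B':=B\cap\{U_t<u\text{ for all }t\geq\tau\}$ satisfies
\begin{align*}
\Pb(B')\geq\E\left[(\Phi_\sigma-U_\tau-\ve)^+;B\right].
\end{align*}
Since $\sigma\in I_u$, the set $A:=I_u\cap[\sigma,T]$ belongs to the exit probe $\Pc$ of level $u$. On $B'$, we have $A\subset[\sigma,\tau)$, because $\Phi\leq U<u$ on $[\tau,T]$. Thus \eqref{eq:staylarge} gives, for $t\in A$,
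\begin{align*}
G_t\leq U_t-u\leq U_t-\Phi_\sigma+\ve\leq y_t-4\ve.
\end{align*}
The same holds on all smaller members of $\Pc$, so $\overline{\Pc}y\geq\overline{\Pc}G+4\ve$ on $B'$. This violates \eqref{eq:critic}, and therefore $\Pb(B')\leq\nu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:alarm}]
We first prove \eqref{eq:notlate}. Put $e_0:=\rho$ and, for $j\geq1$,
\begin{align*}
\sigma_j:=\inf\{t\geq e_{j-1};\ G_t\leq\ve\},\qquad e_j:=\inf\{t\geq\sigma_j;\ U_t\geq U_{\sigma_j}+\ve\}.
\end{align*}
Once one of these times is infinite, so are all later ones. Only finitely many are finite, since $U$ is c\`adl\`ag. By \eqref{eq:martingale}, the increment of $U$ between $e_{j-1}\wedge\tau$ and $\sigma_j\wedge\tau$ has mean zero. Hence, for every $i\geq1$,
\begin{align*}
\E[U_\rho-U_{e_i\wedge\tau}]=\sum_{j=1}^i\E\left[U_{\sigma_j\wedge\tau}-U_{e_j\wedge\tau}\right].
\end{align*}
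The $j$-th difference on the right is zero if $\tau<\sigma_j$ and negative if $e_j\leq\tau$. Let $B\in\F_\tau$ be the event that $\sigma_j\leq\tau<e_j$ for some $j$. This $j$ is unique. Put $\sigma:=\sigma_j$ on $B$ and $\sigma:=\tau$ elsewhere. Letting $i\to\infty$ and using $U_\sigma\leq\Phi_\sigma+\ve$ on $B$, we obtain
\begin{align*}
\E[U_\rho-U_\tau]\leq\E[(U_\sigma-U_\tau)^+;B]\leq2\ve+\E[(\Phi_\sigma-U_\tau-\ve)^+;B].
\end{align*}
On $B$, every $t\in[\sigma,\tau)$ satisfies $U_t<U_\sigma+\ve\leq\Phi_\sigma+2\ve$ and $y_t>\theta\geq7\ve$. Thus \eqref{eq:staylarge} holds, and Lemma \ref{lem:lastexit} yields \eqref{eq:notlate}.

We turn to \eqref{eq:notearly}. Let $a$ be the smallest element of $\Lambda$ with $a>\Phi_\tau$, and define
\begin{align*}
b:=a+\theta+4\ve,\qquad B:=\{\underline{U}>b\},\qquad\sigma:=D(\tau,\ve),\qquad\zeta:=\inf\{t\geq\tau;\ U_t\leq b\}.
\end{align*}
Here, $a$, $b$ and $B$ are $\F_\tau$-measurable. Let $u$ be the largest element of $\Lambda$ with $u\leq\Phi_\sigma$, so that $u>U_\sigma-2\ve$. Consider the event
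\begin{align*}
B':=B\cap\{\sigma<\zeta\}\cap\{U_t<u\text{ for all }t\in[\zeta,T]\},
\end{align*}
where the last condition is void if $\zeta=\infty$. We claim that the cell $C_{a,u}$ violates \eqref{eq:critic} on $B'$.

On $B'$, the set $I_u$ lies before $\zeta$, and so $C_{a,u}\subset[\rho,\zeta)$. Let $t\in C_{a,u}$. If $t<D$, then $G_t>\theta+4\ve$ by the definition of $D$. If $D\leq t\leq\tau$, then $U_t\geq\underline{U}>b$. If $\tau\leq t<\zeta$, then again $U_t>b$. In the last two cases, $G_t>b-a=\theta+4\ve$. Hence
\begin{align}\label{eq:cellgap}
G_t>\theta+4\ve,\quad\forall t\in C_{a,u}.
\end{align}
On the other hand, $G_\tau>b-a>\ve$ on $B$, so $\tau<\sigma\leq T$. Since $\Phi_\tau<a$, $\Phi$ is right-continuous and $\sigma\in I_u$, the cell contains an interval $[\tau,\tau')$ with $\tau'>\tau$. As $\tau<T$, this interval contains a time $t$ with $y_t\leq\theta$. Together with \eqref{eq:cellgap}, this proves the claim. Thus $\Pb(B')\leq\nu$.

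To bound $\Pb(B')$ from below, condition on $\F_{\zeta\wedge T}$. On $\{\sigma<\zeta\leq T\}$, the level $u$ is already known and $U_\zeta\leq b$. Therefore \eqref{eq:doob} gives the first inequality in
\begin{align*}
\Pb(B')\geq\E\left[(u-b)^+;B\cap\{\sigma<\zeta\}\right]\geq\E\left[U_{\sigma\wedge\zeta}-b-2\ve;B\right]=\E\left[U_\tau-b-2\ve;B\right].
\end{align*}
The second inequality uses $u>U_\sigma-2\ve$ if $\sigma<\zeta$, and $U_\zeta\leq b$ otherwise. The equality is \eqref{eq:martingale}. The same argument applies with $B$ replaced by its $\F_\tau$-measurable subset $\{\underline{U}>b+2\ve\}$. Since $U_\tau\geq\underline{U}$, it gives $\nu\geq\E[(\underline{U}-b-2\ve)^+]$. Finally, $b+2\ve\leq\Phi_\tau+\theta+7\ve$, which proves \eqref{eq:notearly}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
Number the stages of the block by $r=1,\ldots,R$, so that $\rho_0$ now denotes its starting time. Write $\delta:=\delta_k\geq\ve$ and $\bar\theta:=10(R+1)\delta$. Then
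\begin{align*}
10\delta\leq\theta_1\leq\cdots\leq\theta_R\leq\bar\theta,\qquad\Theta_k=3\bar\theta+9\delta,\qquad2\bar\theta+\delta=\delta/\alpha.
\end{align*}
For each $r$, put $\kappa_r:=\theta_r+4\ve-10\delta>0$ and
\begin{align*}
D_r:=D(\rho_{r-1},\theta_r+4\ve),\qquad D_r':=D(\rho_{r-1},\kappa_r),\qquad\underline{U}_r:=\inf_{t\in[D_r\wedge\rho_r,\rho_r]}U_t.
\end{align*}

\emph{Step 1: Choice of the bits.} For $w\in\{0,1\}^{R-1}$, consider the event
\begin{align*}
\mathcal{N}_w:=\left\{D_r\leq\rho_r<D_r'\text{ for all }r\leq R-1\right\}\cap\left\{U_{\rho_{R-1}}-\underline{U}_{R-1}>2\delta\right\}
\end{align*}
and the random interval $\mathcal{I}_w:=[D_{R-1},\rho_{R-1}]$, both computed with the bits $w$. We claim that $\mathcal{I}_w\cap\mathcal{I}_{w'}=\varnothing$ on $\mathcal{N}_w\cap\mathcal{N}_{w'}$ whenever $w\neq w'$.

Let $r$ be the first position at which the words differ, say $w_r=1$ and $w_r'=0$. They share the time $\rho_{r-1}$, and $\kappa_r(w)=\theta_r(w')+4\ve$. Hence $D_r'(w)=D_r(w')$. Call this time $t_*$. On $\mathcal{N}_w$, we have $\rho_r(w)<t_*$. Suppose that $\rho_{j-1}(w)<t_*$ for some $r<j\leq R-1$. Since $G_{t_*}\leq\kappa_r(w)\leq\kappa_j(w)$, it follows that $\rho_j(w)<D_j'(w)\leq t_*$. By induction, $\rho_{R-1}(w)<t_*$. On $\mathcal{N}_{w'}$, the inequalities $D_j\leq\rho_j\leq D_{j+1}$ give $D_{R-1}(w')\geq D_r(w')=t_*$. This proves the claim.

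On $\mathcal{N}_w$, the process $U$ rises by more than $2\delta$ within $\mathcal{I}_w$. It therefore upcrosses one of the intervals $[j\delta,(j+1)\delta]$ with $1\leq j<1/\delta$. By Doob's upcrossing inequality, each of these is upcrossed at most $1/\delta$ times in expectation. The disjointness now gives $\sum_w\Pb(\mathcal{N}_w)\leq\delta^{-2}$. Since $2^{R-1}\geq\ve^{-2}$, we can fix $w$ such that
\begin{align}\label{eq:nested}
\Pb(\mathcal{N}_w)\leq\frac{\ve^2}{\delta^2}\leq\frac{\ve}{\delta}.
\end{align}
We take the last bit of the block to be zero.

\emph{Step 2: The first stage with $D_r'\leq\rho_r$.} Let $B\in\F_{\rho_0}$. For $r\leq R-1$, define the disjoint events
\begin{align*}
B_r:=B\cap\{\rho_j<D_j'\text{ for all }j<r\}\cap\{D_r'\leq\rho_r\}\in\F_{D_r'}.
\end{align*}
Fix $r$ and put
\begin{align*}
\sigma:=D_r',\qquad\chi:=\inf\left\{t\geq\sigma;\ U_t-U_\sigma\notin(-2\bar\theta,\delta)\right\},\qquad\tau:=\sigma\vee(\chi\wedge\rho_{r+1}).
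\end{align*}
On $B_r$, we have $\tau=\chi\wedge\rho_{r+1}$. Split $B_r$ into the event $B_r^0:=B_r\cap\{\rho_{r+1}<\chi\}$ and the two events $B_r^+$ and $B_r^-$ on which $\chi\leq\rho_{r+1}$ and the exit at $\chi$ is upward and downward, respectively.

Let $y:=y^r\one_{[0,\rho_r)}+y^{r+1}\one_{[\rho_r,T]}$. Every exit probe has a member contained in $[0,\rho_r)$ or in $[\rho_r,T]$, so it reads the same values from $y$ as from one of $y^r$ and $y^{r+1}$. Hence $y$ satisfies \eqref{eq:critic} for all exit probes with probability at least $1-2\nu$. On $B_r$, for $t\in[\sigma,\tau)$,
\begin{align*}
U_t-\Phi_\sigma+5\ve\leq\delta+\kappa_r+5\ve\leq\theta_r<y_t,
\end{align*}
where the last inequality uses the definitions of $\rho_r$ and $\rho_{r+1}$ and the bound $\theta_{r+1}\geq\theta_r$. Lemma \ref{lem:lastexit} therefore gives $\E[(\Phi_\sigma-U_\tau-\ve)^+;B_r]\leq2\nu$.

Let $Y:=U_\sigma-U_\tau$. On $B_r^-$, we have $Y\geq2\bar\theta$, and so $\Phi_\sigma-U_\tau-\ve\geq Y-\kappa_r-\ve\geq Y/2$. Consequently,
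\begin{align*}
\E[Y;B_r^-]\leq4\nu,\qquad\delta\,\Pb(B_r^-)\leq\nu.
\end{align*}
Optional sampling gives $\E[Y;B_r]\geq0$. Since $Y\leq-\delta$ on $B_r^+$ and $Y\leq2\bar\theta$ on $B_r^0$, we deduce that $\delta\,\Pb(B_r^+)\leq2\bar\theta\,\Pb(B_r^0)+4\nu$. Adding the three parts of $B_r$ yields $\delta\,\Pb(B_r)\leq(2\bar\theta+\delta)\Pb(B_r^0)+5\nu$, that is,
\begin{align}\label{eq:late}
\Pb(B_r\setminus B_r^0)\leq(1-\alpha)\Pb(B_r)+\frac{5\alpha\nu}{\delta}.
\end{align}
Moreover, $[\rho_r,\rho_{r+1}]\subset[\sigma,\chi)$ on $B_r^0$, whence
\begin{align}\label{eq:smallrise}
U_{\rho_{r+1}}-\underline{U}_{r+1}\leq2\bar\theta+\delta\quad\text{on }B_r^0.
\end{align}

\emph{Step 3: Conclusion.} Let $\mathcal{E}$ be the event that $\underline{U}_r-\Phi_{\rho_r}>\theta_r+8\delta$ for some $r\leq R$. By \eqref{eq:notearly} and Markov's inequality, $\Pb(\mathcal{E})\leq R\nu/\delta$. On $F_k\setminus\mathcal{E}$, every $r\leq R$ satisfies
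\begin{align*}
U_{\rho_r}-\underline{U}_r=G_{\rho_r}-(\underline{U}_r-\Phi_{\rho_r})>\Theta_k-\bar\theta-8\delta=2\bar\theta+\delta.
\end{align*}
This quantity exceeds $2\delta$, and its positivity forces $D_r\leq\rho_r$. Thus a point of $B\cap F_k\setminus\mathcal{E}$ belongs to $\mathcal{N}_w$ or to some $B_r$, and by \eqref{eq:smallrise} it belongs to no $B_r^0$. From \eqref{eq:nested} and \eqref{eq:late}, we arrive at
\begin{align*}
\Pb(B\cap F_k)\leq\frac{R\nu+\ve}{\delta}+(1-\alpha)\Pb(B)+\frac{5\alpha R\nu}{\delta}.
\end{align*}
Since $5\alpha R\leq1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:verification}]
Choose the bits block by block according to Lemma \ref{lem:block}, and let $\tau=\tau^w$. Since $\tau\leq\rho_N$ and $U$ is a supermartingale, \eqref{eq:notlate} gives
\begin{align}\label{eq:decomposition}
V-J(\tau)=\E[U_0-U_\tau]+\E[G_\tau]\leq N(2\ve+\nu)+\E[G_\tau].
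\end{align}
Let $k^\circ$ be the first block $k$ for which $F_k$ does not occur, with $k^\circ:=k_*$ if there is none. Outside an event of probability at most $N\nu$, the start probes give $|y^{s+1}_{\rho_s}-G_{\rho_s}|\leq3\ve$ for all $s<N$. We claim that $G_\tau\leq\Theta_{k^\circ}+6\ve$ in this case. This is clear if $k^\circ=k_*$, since $\Theta_{k_*}\geq1$. Otherwise, some stage $s$ of block $k^\circ$ has $G_{\rho_s}\leq\Theta_{k^\circ}$, and hence $S\leq s$. If $S<N$, the test in \eqref{eq:rule} gives $G_\tau\leq\Theta_{k(S)}+6\ve\leq\Theta_{k^\circ}+6\ve$. If $S=N$, then $S=s$ and $G_\tau\leq\Theta_{k^\circ}$. Therefore,
\begin{align}\label{eq:gapbound}
\E[G_\tau]\leq N\nu+6\ve+(30R+39)\E[\delta_{k^\circ}].
\end{align}

Set $q_k:=\delta_k\Pb(k^\circ\geq k)$ and $\mu:=(R+1)\nu+\ve$. Lemma \ref{lem:block} with $B=\{k^\circ\geq k\}\in\F_{\rho_{kR}}$ shows that, for $k<k_*$,
\begin{align*}
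q_{k+1}\leq\left(1+\frac\alpha2\right)\left((1-\alpha)q_k+\mu\right)\leq\left(1-\frac\alpha2\right)q_k+2\mu.
\end{align*}
As $q_0=\ve$, induction gives $q_k\leq4\mu/\alpha$ for all $k\leq k_*$. It follows that
\begin{align*}
\E[\delta_{k^\circ}]=\ve+\sum_{k=1}^{k_*}(\delta_k-\delta_{k-1})\Pb(k^\circ\geq k)\leq\ve+\frac\alpha2\sum_{k=1}^{k_*}q_k\leq\ve+2k_*\mu.
\end{align*}
Insert this into \eqref{eq:gapbound} and \eqref{eq:decomposition}. The bounds $k_*\leq CR^2$ and $N\leq CR^3$ give $V-J(\tau)\leq CR^4(\ve+\nu)$, as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compression}]
Take any constraints $c_i=(\mathcal{A}_i,I_i)$, $i=0,\ldots,m$, from the collection. For $\mathcal{I}\subset\{0,\ldots,m\}$, let $h_{\mathcal{I}}$ be the fit of $\{c_i;\ i\in\mathcal{I}\}$. By hypothesis, $h_{\mathcal{I}}$ meets $c_i$ whenever $i\in\mathcal{I}$. Since $\mathcal{A}_i$ is a chain, there is a single $A_i\in\mathcal{A}_i$ such that $h_{\mathcal{I}}(A_i)\subset I_i$ for all the finitely many $\mathcal{I}\ni i$.

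Let $f_i$ be the bagged fit of the $m$ constraints with indices other than $i$, and let $\mathcal{B}$ be the set of $i$ for which $f_i$ does not nearly meet $c_i$. We show that $|\mathcal{B}|\leq(m+1)/4$, and may assume that $\mathcal{B}\neq\varnothing$. For $i\in\mathcal{B}$, choose $z_i\in A_i$ with $\mathrm{dist}(f_i(z_i),I_i)>\ve$, and put
\begin{align*}
\varphi_i(h):=1\wedge\frac{\mathrm{dist}(h(z_i),I_i)}{\ve}.
\end{align*}
Then $\varphi_i(h_{\mathcal{I}})=0$ whenever $i\in\mathcal{I}$. Since $f_i$ is a median, $\varphi_i(h_{\mathcal{I}})=1$ for at least half of the sets $\mathcal{I}$ that do not contain $i$. Let $\xi_0,\ldots,\xi_m$ be independent uniform signs, and take $\mathcal{I}=\{i;\ \xi_i=-1\}$. We obtain
\begin{align*}
\frac{|\mathcal{B}|}{4}\leq\E\left[\sum_{i\in\mathcal{B}}\xi_i\varphi_i(h_{\mathcal{I}})\right]\leq\E\left[\sup_{h\in\Hc}\sum_{i\in\mathcal{B}}\xi_i\varphi_i(h)\right]\leq\frac{|\mathcal{B}|}{8}+\sqrt{2|\mathcal{B}|H(\ve/8)}.
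\end{align*}
For the last step, cover $\Hc$ at radius $\ve/8$ in $L^1$ of the empirical measure of $(z_i)_{i\in\mathcal{B}}$. Replacing $h$ by a center changes the sum by at most $|\mathcal{B}|/8$, and the maximum over the centers is bounded by the maximal inequality for sub-Gaussian variables. It follows that $|\mathcal{B}|\leq128H(\ve/8)\leq(m+1)/4$.

Now draw $c_0,\ldots,c_m$ independently from any distribution on the collection. The bagged fit is symmetric in its arguments. By exchangeability, the bagged fit of $c_1,\ldots,c_m$ fails to nearly meet $c_0$ with probability at most $1/4$. The minimax theorem for finite games then gives a distribution on $m$-tuples whose bagged fit fails on each fixed constraint with probability at most $1/4$. Draw $\ell$ tuples independently from it. By Hoeffding's inequality, the probability that at least half of them fail on some constraint is at most $\Gamma e^{-\ell/8}<1$. Hence there are $\ell$ tuples such that each constraint $(\mathcal{A},I)$ is nearly met by more than half of their bagged fits. Since $\mathcal{A}$ is a chain, these functions map a common $A\in\mathcal{A}$ into $I+[-\ve,\ve]$. So does the median of all $\ell$ bagged fits.
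\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:list}]
Consider a path and one of its probes $\Pc$. In $\Lambda\cup\{-\ve\}$, let $a_-$ be the largest element strictly below $\underline{\Pc}h^*(Z)$, and let $a_+$ be the smallest element strictly above $\overline{\Pc}h^*(Z)$. We call $(\{Z(A);\ A\in\Pc\},[a_-,a_+])$ a \emph{true constraint} of the path. Because the inequalities are strict and $\Pc$ is a chain, $h^*$ meets it. The batch has at most $\Gamma$ true constraints, each represented by a symbol. By Lemma \ref{lem:compression}, some code decodes to a function that nearly meets all of them.

For a function $h$, let $\mathrm{err}(h)$ be the probability that it fails to nearly meet some true constraint of a new path. A fixed code refers to at most $\ell m$ paths, and its decoded function $h$ is independent of the others. Thus the probability that $\mathrm{err}(h)>\gamma$, while $h$ nearly meets all true constraints of the batch, is at most $e^{-\gamma(n-\ell m)}$. There are at most $\Gamma^{\ell m}$ codes. With the stated probability, the code found above therefore has $\mathrm{err}(h)\leq\gamma$.

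Fix such an $h$. By (A2), with probability at least $1-\ve-\gamma$, it nearly meets all true constraints of a new path and $\sup_t|h^*(Z_t)-G_t|\leq\ve$. On this event, every probe satisfies
\begin{align*}
\overline{\Pc}h(Z)\leq a_++\ve\leq\overline{\Pc}h^*(Z)+2\ve\leq\overline{\Pc}G+3\ve,
\end{align*}
and likewise $\underline{\Pc}h(Z)\geq\underline{\Pc}G-3\ve$. This is \eqref{eq:critic}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:selection}]
Write $\langle p,L\rangle:=\sum_{\tau\in\Pi}p(\tau)L(\tau)$, and let $L_i(\tau):=1-\Phi_\tau$ on the $i$-th path. For nonnegative losses, the inequality $e^{-x}\leq1-x+x^2/2$ gives the standard bound for exponential weights:
\begin{align}\label{eq:hedge}
\sum_{i=1}^{K'}\left(\langle p_i,\widehat{L}_i\rangle-\widehat{L}_i(\tau)\right)\leq\frac{\log|\Pi|}{\eta}+\frac\eta2\sum_{i=1}^{K'}\langle p_i,\widehat{L}_i^2\rangle,\quad\forall\tau\in\Pi.
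\end{align}
Order the rules from the latest to the earliest on the $i$-th path. Then $o_i(\tau)$ is at least the total weight of $\tau$ and of the rules listed before it. Hence
\begin{align*}
\omega_i:=\sum_{\tau\in\Pi}\frac{p_i(\tau)}{o_i(\tau)+\eta}\leq\int_0^1\frac{\d x}{x+\eta}=\log\left(1+\frac1\eta\right).
\end{align*}
Let $\E_i$ denote expectation given the earlier episodes and the entire $i$-th path. Under this conditioning, $\tau_i$ has law $p_i$, and $\{\tau\leq\tau_i\}$ has probability $o_i(\tau)$. It follows that
\begin{align*}
\E_i[\widehat{L}_i(\tau)]\leq L_i(\tau),\qquad\E_i[\langle p_i,\widehat{L}_i\rangle]\geq\langle p_i,L_i\rangle-\eta\omega_i,\qquad\E_i[\langle p_i,\widehat{L}_i^2\rangle]\leq\omega_i.
\end{align*}
Since $\E[\langle p_i,L_i\rangle]=1-\E[J(\tau_i)]$ and $\E[L_i(\tau)]=1-J(\tau)$, taking expectations in \eqref{eq:hedge} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regret}]
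Write $\mathsf{L}:=\log(2K/\ve)>1$. Since $\Reg_K\leq K$, we may assume that $\bar H\leq K$. The parameters satisfy
\begin{align}\label{eq:sizes}
N\leq C\mathsf{L}^3,\qquad\ell m\log\Gamma\leq C\bar H\mathsf{L}^2,\qquad Nn\leq C\sqrt{K\bar H}\,\mathsf{L}^5.
\end{align}
If $Nn\geq K$, the last bound proves the theorem. Suppose that $Nn<K$, and set
\begin{align}\label{eq:gamma}
\gamma:=\frac{\ell m\log\Gamma+N+\log K}{n-\ell m}\leq C\mathsf{L}\sqrt{\bar H/K}.
\end{align}

For the analysis only, we attach a code to each binary prefix, by induction on its length. Suppose that a prefix of length $s-1$ and the codes already attached determine the rule $\rho_{s-1}$. Attach to this prefix the first code that, on the $s$-th batch, decodes to an $(\ve+\gamma)$-critic for $\rho_{s-1}$. If there is none, attach a fixed code. The rule $\rho_{s-1}$ depends only on the first $s-1$ batches, so Proposition \ref{prop:list} applies conditionally on them. There are fewer than $2^N$ prefixes. Thus we obtain an $(\ve+\gamma)$-critic tree except with probability at most
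\begin{align*}
2^N\Gamma^{\ell m}e^{-\gamma(n-\ell m)}\leq\frac1K.
\end{align*}
Every alarm rule of this tree is in $\Pi$. By Theorem \ref{thm:verification}, applied with the batches fixed,
\begin{align*}
\E\left[V-\max_{\tau\in\Pi}J(\tau)\right]\leq C(\ve+\gamma)\log^4\frac2\ve+\frac1K.
\end{align*}
Also, $\log|\Pi|\leq N(\log2+\ell m\log\Gamma)\leq C\bar H\mathsf{L}^5$. Each of the first $Nn$ episodes costs at most one. Applying Lemma \ref{lem:selection} to the remaining episodes, conditionally on the batches, we get
\begin{align*}
\Reg_K\leq Nn+CK(\ve+\gamma)\log^4\frac2\ve+1+\frac{C\bar H\mathsf{L}^5}{\eta}+\frac32\eta K\log\left(1+\frac1\eta\right).
\end{align*}
The theorem follows from \eqref{eq:sizes}, \eqref{eq:gamma} and $\eta=\sqrt{\bar H/K}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:characterization}]
We begin with the upper bounds. Let $\Hc$ consist of the functions $(t,x,\phi)\mapsto(q(x)-\phi)^+\one_{\{t<T\}}$ with $q\in\Qc$. Every $\Qc$-realizable environment satisfies (A2) for every $\ve$. The map from $\Qc$ to $\Hc$ does not increase pointwise distances. Mendelson and Vershynin \cite[Theorem 1]{MV03} proved that a class bounded by one has $L^2(Q)$-covering number at most $(2/r)^{C\,\fat_{cr}}$ at radius $r\in(0,1)$, for every probability measure $Q$. Therefore,
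\begin{align}\label{eq:MV}
H(r)\leq C\,\fat_{cr}(\Qc)\log(2/r).
\end{align}
If all fat-shattering dimensions are finite, Theorem \ref{thm:regret} gives $\limsup_K\mathfrak{R}_K(\Qc)/K\leq C\ve\log^4(2/\ve)$ for every $\ve$. This proves the sufficiency in (i). The choices $\ve=1/(2K)$ and $\ve=K^{-1/(\beta+2)}/2$ give (ii) and the upper bound in (iii), respectively.

For the lower bounds, take points, levels and functions as in \eqref{eq:shatter}. For $\xi\in\{-1,1\}^d$, define an environment as follows. Draw $j$ uniformly from $\{1,\ldots,d\}$, let $X_t=x_j$ for all $t$, let $\Phi_t=r_j$ for $t<T$, and let $\Phi_T$ be Bernoulli with mean $q_\xi(x_j)$. In the augmented natural filtration, $U_t=r_j\vee q_\xi(x_j)$ for $t<T$. The environment is thus $\Qc$-realizable. A stopping rule determines, from $j$ alone, whether it waits until $T$. Put $\widehat\xi_j=1$ if it does and $\widehat\xi_j=-1$ otherwise. Its loss is
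\begin{align}\label{eq:oneshot}
V-J(\tau)=\frac1d\sum_{j=1}^d|q_\xi(x_j)-r_j|\one_{\{\widehat\xi_j\neq\xi_j\}}.
\end{align}
Let $\xi$ be uniform, and let $\iota$ be the mutual information between $\xi$ and one complete path. The paths are conditionally independent given $\xi$, and the coordinates of $\xi$ are independent. For the rule used in any episode, the mutual informations between $\xi_j$ and $\widehat\xi_j$ therefore sum to at most $K\iota$. By the inequalities of Fano and Pinsker, the $j$-th of them is at least $2(1/2-\Pb(\widehat\xi_j\neq\xi_j))^2$. Hence
\begin{align}\label{eq:fano}
\frac1d\sum_{j=1}^d\Pb(\widehat\xi_j\neq\xi_j)\geq\frac12-\sqrt{\frac{K\iota}{2d}}\geq\frac14\quad\text{whenever }8K\iota\leq d.
\end{align}
Since $j$ is independent of $\xi$ and $\Phi_T$ is binary, $\iota\leq\log2$. If $\fat_\gamma(\Qc)=\infty$, we take $d=8K$ and obtain $\mathfrak{R}_K(\Qc)\geq\gamma K/4$. This completes the proof of (i).

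Under the hypotheses of (iii), the closure of $\{(q(x_j)-r_j)_{j\leq d};\ q\in\Qc\}$ is convex. By \eqref{eq:shatter}, its support function is at least that of the cube $[-\gamma,\gamma]^d$, so it contains this cube. We may therefore choose the functions $q_\xi$ anew so that $\gamma/2\leq\xi_j(q_\xi(x_j)-r_j)\leq2\gamma$. The information $\iota$ is at most the average relative entropy of the Bernoulli law with mean $q_\xi(x_j)$ with respect to the one with mean $r_j$. As $r_j\in[1/4,3/4]$, this gives
\begin{align*}
\iota\leq\max_{\xi,j}\frac{(q_\xi(x_j)-r_j)^2}{r_j(1-r_j)}\leq22\gamma^2.
\end{align*}
Thus \eqref{eq:oneshot} and \eqref{eq:fano} give $\mathfrak{R}_K(\Qc)\geq\gamma K/8$ when $176\gamma^2K\leq d$. Taking $\gamma$ to be a small multiple of $K^{-1/(\beta+2)}$ proves the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:diffusion}]
Let $\Psi^A:=(\Psi\wedge A)\vee(-A)$ and $\Phi:=(\Psi^A+A)/(2A)$, and let $G$ be the gap of $\Phi$. The martingale $Y_t:=\E[(\Psi^*-A)^+|\F_t]$ dominates $|\Psi_t-\Psi_t^A|$. It therefore also dominates the absolute difference of the Snell envelopes of $\Psi$ and $\Psi^A$. Consequently,
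\begin{align*}
\left|(v-g)(t,X_t)-2AG_t\right|\leq2Y_t,\qquad\Pb\left(2\sup_{t\in[0,T]}Y_t>A\ve\right)\leq\frac{2\E[Y_T]}{A\ve}\leq\frac\ve2.
\end{align*}
Thus (A2) holds for the class $\Hc:=\{0\vee(h/(2A))\wedge1;\ h\in\Hc_0\}$. This class has pseudo-dimension at most $p$, so $H(\ve/8)\leq Cp\log(2K)$ by the bound used in \eqref{eq:MV}. For every $\tau'\in\Tc$,
\begin{align*}
\sup_{\tau\in\Tc}\E[\Psi_\tau]-\E[\Psi_{\tau'}]\leq2A\left(V-J(\tau')\right)+\frac{A\ve^2}{2}.
\end{align*}
It remains to apply Theorem \ref{thm:regret} and to take the rule $\widehat\tau$ of Remark \ref{rem:batch}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:negative}]
In both examples, the members of $\Hc$ differ from one common function on pairwise disjoint sets. At each point, all members but at most one therefore agree, and no two points can be shattered. Both classes thus have pseudo-dimension one.

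(i) Let $E=\{0,1\}^{\mathbb{N}}$. Choose distinct times $t_j\in(0,T)$ and set $h_j(t,x,\phi):=1-\one_{\{t=t_j,\ x_j=0\}}$. In environment $j$, the state is constant in time and equal to a sequence $x$ of independent fair bits. The reward is $\Phi_t=1/2$ for $t<T$ and $\Phi_T=x_j$. Then $V=3/4$, and this value is attained by $\mathsf{A}(0,h_j(Z),0)$.

Let $j$ be uniform on $\{1,\ldots,j_0\}$. Given $i<K$ complete paths, $j$ is uniform on the set $\mathcal{S}$ of indices consistent with them, and $|\mathcal{S}|-1$ is binomial with parameters $j_0-1$ and $2^{-i}$. The expected reward of any agent on the next path is at most
\begin{align*}
\E\left[\frac12\vee\frac{1}{|\mathcal{S}|}\sum_{j'\in\mathcal{S}}x_{j'}\right]\leq\frac12+\E\left[|\mathcal{S}|^{-1/2}\right].
\end{align*}
The right side tends to $1/2$ as $j_0\to\infty$, which proves (i).

(ii) Let $E=\mathbb{N}^2$. For each $b\geq1$ and each set $A\subset\{b\}\times\{1,\ldots,2b\}$ with $|A|=b$, choose a time $t_A\in(0,T/3)$, all these times being distinct. Set
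\begin{align*}
h_A(t,x,\phi):=\one_{\{t<T/3\}}-\one_{\{t=t_A,\ x\notin A\}}.
\end{align*}
In environment $A$, the state is constant in time and uniform on $A$, and $\Phi_t=\one_{[T/3,2T/3)}(t)$. Then $V=1$ and $G_t=\one_{\{t<T/3\}}=h_A(Z_t)$. The rule $\mathsf{A}(0,h_{A'}(Z),\theta)$ earns $|A\cap A'|/b$ if $0\leq\theta<1$, and zero otherwise.

Fix $b$ and draw $A$ uniformly. Given fewer than $K$ paths, each unobserved point belongs to $A$ with probability at most $1/2$. Any admissible $A'$ that intersects $A$ has $b$ elements. Hence $\E[|A\cap A'|]\leq K+b/2$ in every episode, and letting $b\to\infty$ proves (ii).
\end{proof}

\end{document}
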